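# EXPONENTIALLY SMALL EDGES AND THE LIMITS OF SCALED STATIONARITY IN NON-LIPSCHITZ IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Image restoration with the regularizer $\lambda\|Dx\|_p^p$, $0<p<1$, rests on two guarantees. The nonzero entries of $Dx$ at a minimizer are bounded away from zero, and an $\epsilon$ scaled stationary point can be found under linear constraints in $O(\epsilon^{-2})$ iterations. We study how these guarantees depend on the number $n$ of pixels. Consider box constrained denoising of a square image with horizontal and vertical differences of order $k\ge2$. For small fixed $\lambda$, the best bound for the nonzero entries is $\exp(-\Theta(n))$, even for global minimizers and data with $O(\log n)$ bits per pixel. For $k=2$ and $\epsilon=\exp(-o(n))$, every continuous picture that shares four moments with the data is a mean square limit of $\epsilon$ scaled stationary points. Matching positive results show that exponentially small tolerances suffice, and that both thresholds are polynomial for $k=1$. Finally, we consider stationarity measured without a threshold. Over all matrices $D$ and all polyhedra, the smoothing quadratic regularization (SQR) algorithm of Bian and Chen has polynomial iteration complexity in this measure if and only if $p>2/5$.

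**Key words.** Image restoration, non-Lipschitz optimization, higher order differences, lower bound theory, scaled stationary point, worst-case complexity

**AMS subject classifications.** 90C26, 90C30, 65K05, 94A08

## 1. Introduction

This paper concerns the problem

$$
\min\ f(x):=\Theta(x)+\lambda\sum_{i=1}^m|d_i^Tx|^p\qquad\text{s.t.}\quad x\in\Omega:=\{x:Ax\le b\},\tag{1.1}
$$

where $0<p<1$, $\lambda>0$, $D=(d_1,\dots,d_m)^T\ne0$, and $\Theta:\mathbb R^n\to\mathbb R_+$ has a $\hat\beta$-Lipschitz gradient. Our main example is the denoising of an $N\times N$ image $c\in[0,1]^n$, $n=N^2$:

$$
\Theta(x)=\|x-c\|^2,\qquad D=D_k:=\begin{pmatrix}\Delta_k\otimes I\\ I\otimes\Delta_k\end{pmatrix},\qquad \Omega\supseteq[0,1]^n.\tag{1.2}
$$

Here $\Delta_k\in\mathbb R^{(N-k)\times N}$ is the difference matrix of order $k$. The unit box, the nonnegative orthant and $\mathbb R^n$ are all allowed as $\Omega$.

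A principal reason for taking $p<1$ is the lower bound theory, by which each $|d_i^Tx|$ at a local minimizer either vanishes or exceeds a positive constant. Nikolova [13] obtained bounds of this type for unconstrained regularized least squares, with constants that depend on the operators. Chen, Xu and Ye [8] treated $D=I$. Chen, Ng and Zhang [6] treated first order differences with box constraints, and Zeng and Wu [15] treated isotropic models.

Bian and Chen [2] allowed arbitrary $D$ and $A$, and named second order differences among the intended applications. They defined $\epsilon$ scaled stationary points by testing the gradient only along directions that preserve the entries with $|d_i^Tx|\le\epsilon$. They proved that cluster points as $\epsilon\to0$ are scaled stationary, and that their SQR algorithm needs $O(\epsilon^{-2})$ iterations. They also observed that the existing lower bound theory does not cover (1.1).

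Liu, Ma, Dai and Zhang [12] proved an $O(\epsilon^{p-4})$ bound for a different approximate KKT condition. Chen, Toint and Wang [7] obtained high order bounds when the singular terms act in orthogonal directions. For nonconvex quadratics on polytopes, the exponent $2$ is optimal for deterministic first order methods [11], and finding an exact KKT point on a box is CLS-complete [10].

These results leave two questions open for the operators $D_k$. How large is the lower bound? How small must $\epsilon$ be before an $\epsilon$ scaled stationary point resembles an exact one? We prove the following.

1. Suppose that the interior of $\Omega$ meets $\ker D$. Then a lower bound and a backward error estimate hold for (1.1), both governed by one quantity $\delta(D)$ (Theorem 2.3 and Corollary 2.4). This quantity is at least $n^{-1/2}$ for $D_1$ and at least $2^{-kn}$ for $D_k$.
2. For every $k\ge2$ and small fixed $\lambda$, there is a ball of data of inverse polynomial radius on which every global minimizer of (1.2) has a nonzero difference of size $\exp(-\Omega(n))$ (Theorem 3.3).
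3. For $k=2$ and $\epsilon=\exp(-o(n))$, the $\epsilon$ scaled stationary points of (1.2) approximate every continuous picture with values in $[0,1]$ whose four bilinear moments match the data (Corollary 4.2). So the cluster point theorem of [2] has no subexponential quantitative form.
4. For $p>2/5$, the SQR algorithm makes a threshold-free stationarity measure small in polynomially many iterations, for all $D$ and $A$. For $p\le2/5$, it needs $2^{n-3}$ iterations on an example with equality constraints (Theorems 5.1 and 5.2).

Results 2 and 3 match result 1 up to the constants in the exponents. We know of no earlier example in which the optimal lower bound for a difference operator decays faster than a power of $n$.

Section 2 contains the positive results. Section 3 constructs a chain of levers in the pixel grid and applies it to global minimizers. Section 4 applies the same chain to $\epsilon$ scaled stationary points. Section 5 treats the SQR algorithm.

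**Notations:** We write $e=(1,\dots,1)^T$ and $\|\cdot\|=\|\cdot\|_2$. The *stencil* of a row $d_i$ is its support, and $D_S$ consists of the rows indexed by $S$. The kernel of $D_k$ is the space of polynomials of degree less than $k$ in each pixel coordinate. The letter $C$ denotes constants that depend only on $k$.

## 2. Lower bounds under linear constraints

Put $\Phi(t)=\lambda p|t|^{p-1}\operatorname{sign}(t)$ for $t\ne0$ and $\Phi(0)=0$. Let

$$
g(x)=\nabla\Theta(x)+\sum_i\Phi(d_i^Tx)d_i,\qquad V_\epsilon(x)=\{v:\ d_i^Tv=0\text{ whenever }|d_i^Tx|\le\epsilon\}.
$$

**Definition 2.1** ([2, Definitions 2.2 and 2.3]). *Let $\epsilon\ge0$. A point $x\in\Omega$ is $\epsilon$ scaled (first order) stationary if there is $\gamma\ge0$ with*

$$
\|Z^T(g(x)+A^T\gamma)\|_\infty\le\epsilon,\qquad\gamma^T(b-Ax)\le\epsilon,\tag{2.1}
$$

*where the columns of $Z$ are an orthonormal basis of $V_\epsilon(x)$. For $\epsilon=0$ it is called scaled stationary.*

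Local minimizers are scaled stationary [2, Lemma 2.1]. Whichever basis is used, (2.1) implies

$$
|\langle g(x)+A^T\gamma,v\rangle|\le\sqrt n\,\epsilon\|v\|\qquad\forall v\in V_\epsilon(x).\tag{2.2}
$$

Let $\delta=\delta(D)$ be the smallest positive distance from a row of $D$ to the span of a set of rows. This quantity comes from linear programming [4] and is related to circuit imbalance [9]. The next lemma is Rockafellar's conformal decomposition [14], stated in terms of $\delta$.

**Lemma 2.2.** *Every $x$ is the sum of an element of $\ker D$ and at most $n$ terms $\alpha_lv_l$, with $\alpha_l>0$ and $\|v_l\|=1$, such that each nonzero $d_i^Tv_l$ has the sign of $d_i^Tx$ and modulus at least $\delta$.*

*Proof.* Consider the vectors $v\perp\ker D$ for which each $d_i^Tv$ is zero or has the sign of $d_i^Tx$. They form a pointed polyhedral cone containing the projection of $x$ on $(\ker D)^\perp$. By Carathéodory's theorem, this projection is a positive combination of at most $n$ unit extreme rays.

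Let $v$ be such a ray and $J=\{j:d_j^Tv=0\}$. Then $v$ spans the orthogonal complement of $\operatorname{span}\{d_j:j\in J\}$ in the row space of $D$. Hence $|d_i^Tv|$ is the distance from $d_i$ to that span. $\square$

We use the following assumption.

**(A)** $\Omega$ contains the ball of radius $\rho>0$ about a point $x^\circ\in\ker D$.

In (1.2) it holds with $x^\circ=e/2$ and $\rho=1/2$.

**Theorem 2.3.** *Assume (A), and let $x$ be $\epsilon$ scaled stationary with $0\le\epsilon\le\rho\delta/(2n)$. Put $G_0=\|\nabla\Theta(x)\|+\sqrt n\epsilon$, choose a positive*

$$
G\ge2G_0\Big(1+\frac{\|x-x^\circ\|}{\rho}\Big)+\frac{2\epsilon}{\rho},\qquad\text{and let}\qquad t_*=\Big(\frac{\lambda p\delta}{G}\Big)^{1/(1-p)}.
$$

*Then there is $y\in V_\epsilon(x)$ with $\|y-x\|\le n\epsilon/\delta$ such that $|d_i^Tx|\ge t_*$ whenever $d_i^Ty\ne0$. In particular, if $\epsilon=0$, every nonzero entry of $Dx$ has modulus at least $t_*$.*

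*Proof.* Decompose $x$ by Lemma 2.2. If $v_l\notin V_\epsilon(x)$, some row satisfies $\alpha_l\delta\le|d_i^Tx|\le\epsilon$. Let $y$ be $x$ with all such terms removed. Then $y\in V_\epsilon(x)$ and $\|y-x\|\le n\epsilon/\delta\le\rho/2$.

Let $\nu=A^T\gamma$. By (2.1), $\langle\nu,x'-x\rangle\le\epsilon$ for all $x'\in\Omega$. Maximizing over the ball in (A) gives

$$
\rho\|\nu\|\le\epsilon+\langle\nu,x-x^\circ\rangle\le\epsilon+\langle\nu,y-x^\circ\rangle+\rho\|\nu\|/2 .
$$

Apply (2.2) to $y-x^\circ$. Since $\Phi(d_i^Tx)\,d_i^Ty\ge0$ for all $i$, we get $\langle\nu,y-x^\circ\rangle\le G_0(\|x-x^\circ\|+\rho/2)$. Thus $G_0+\|\nu\|\le G$.

If $d_i^Ty\ne0$, then $d_i^Tv_l\ne0$ for some $v_l\in V_\epsilon(x)$. Apply (2.2) to $v_l$. All terms $\Phi(d_j^Tx)\,d_j^Tv_l$ are nonnegative, so $\lambda p|d_i^Tx|^{p-1}\delta\le G_0+\|\nu\|\le G$. $\square$

This gives a quantitative counterpart of [2, Proposition 2.4].

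**Corollary 2.4.** *In Theorem 2.3, suppose also that $\epsilon>0$, that the rows of $A$ have norm at most $1$, and that $\|D\|n\epsilon/\delta\le t_*/2$. Then $y$ is scaled stationary for the problem with data term $\Theta-\langle h,\cdot\rangle$ and right hand side $b'$, where*

$$
\|b'-b\|_\infty\le\sqrt\epsilon+\frac{n\epsilon}\delta,\qquad
\|h\|\le\sqrt\epsilon+\sqrt n\epsilon+\Big(\hat\beta+\lambda\|D\|^2(t_*/2)^{p-2}\Big)\frac{n\epsilon}\delta .
$$

*Proof.* If $b_l-A_lx\le\sqrt\epsilon$, put $b'_l=A_ly$ and $\gamma'_l=\gamma_l$. Otherwise put $b'_l=\max\{b_l,A_ly\}$ and $\gamma'_l=0$. Then $Ay\le b'$, the multiplier $\gamma'$ is complementary, $\|\gamma-\gamma'\|_1\le\sqrt\epsilon$, and $b'$ obeys the stated bound.

Let $h$ be the projection of $g(y)+A^T\gamma'$ on $V_0(y)\subseteq V_\epsilon(x)$. Only rows with $d_i^Ty\ne0$ contribute to projections on $V_0(y)$. For these rows, $|\Phi'|\le\lambda(t_*/2)^{p-2}$ between $d_i^Tx$ and $d_i^Ty$. Comparing with (2.2) bounds $h$. $\square$

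For a scaled stationary $x$, taking $v=x-x^\circ$ in (2.2) gives

$$
\langle\nabla\Theta(x),x-x^\circ\rangle\le0\qquad\forall x^\circ\in\Omega\cap\ker D.\tag{2.3}
$$

**Corollary 2.5.** *Consider (1.2), and put $\delta_1=n^{-1/2}$ and $\delta_k=2^{-kn}$ for $k\ge2$.*

(i) *At a scaled stationary point, every nonzero $|d_i^Tx|$ is at least $(\lambda p\delta_k/(4n))^{1/(1-p)}$.*

(ii) *Let $\Omega=[0,1]^n$. There is $K=K(k,p,\lambda)$ such that, for $0<\epsilon\le(\delta_k/n)^K$, Corollary 2.4 applies to every $\epsilon$ scaled stationary point, with $\|x-y\|,\|h\|,\|b'-b\|_\infty\le\epsilon^{1/3}$.*

*Proof.* We first show that $\delta(D_k)\ge\delta_k$. If an edge row of $D_1$ is not in the span of a set of edge rows, its ends lie in different components of that set. Testing against the indicator of one such component gives distance at least $n^{-1/2}$. For general $k$, a positive squared distance is a quotient of Gram determinants of independent rows. The numerator is a positive integer, and the denominator is at most $4^{kn}$ by Hadamard's inequality.

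For (i), (2.3) gives $\|x-c\|^2+\|x-e/2\|^2\le\|c-e/2\|^2\le n/4$, so we may take $G=4n$. For (ii) we may take $G=16n$. All coefficients of $\epsilon$ in the hypotheses and bounds above are then at most a fixed power of $n/\delta_k$. $\square$

**Remark 2.1.** Some assumption like (A) is needed, as the minimization of $|t|^p$ over $t\ge b>0$ shows. The dependence on $\delta$ is also needed, for every $D$. Take a row and a maximal set of rows at distance $\delta$ from it. Their span is a hyperplane in the row space, with a unit normal $v$. Then $Dv$ has an entry of modulus $\delta$, and $v$ is scaled stationary for $\Omega=\mathbb R^n$ and $\Theta(x)=\|x-(1+\lambda p\|Dv\|_p^p/2)v\|^2$.

**Remark 2.2.** For a signal of length $n$, each unit coordinate vector equals $\Delta_kv$ for a discrete truncated power $v$ with $\|v\|_\infty\le n^{k-1}$. Hence $\delta(\Delta_k)\ge n^{1/2-k}$. The exponential behavior found below therefore does not occur in one dimension.

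## 3. Exponentially small edges of global minimizers

Fix $k\ge2$. On a line segment where all differences of order $k$ vanish, an image is a polynomial of degree less than $k$. If $k-1$ of its values are pinned at zero, the segment acts as a lever. For $k=2$, the values $3,2,1,0,-1,-2$ reduce an amplitude by the factor $2/3$. We connect $\Omega(n)$ such levers in series and clamp the last one.

### 3.1. A chain of levers

Put $\ell=k+3$. The *cell* $(i,j)$ is the set $\{i\ell+1,\dots,i\ell+4\}\times\{j\ell+1,\dots,j\ell+4\}$, with local coordinates $1,\dots,4$. Integers not congruent to $1,2,3,4$ modulo $\ell$ are *wall indices*. Neighboring cells are thus separated by walls of thickness $k-1$. A *wall line* is a row or column with a wall index, and $W$ is the union of the wall lines.

Let $q\ge1$. Start from $\mathcal C_0=(0,-1)$, take one step $\uparrow$, and then repeat the word

$$
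(\rightarrow\uparrow\rightarrow\downarrow)^q\ \rightarrow\uparrow\rightarrow\uparrow\leftarrow\uparrow\ (\leftarrow\uparrow\leftarrow\downarrow)^q\ \leftarrow\uparrow\leftarrow\uparrow\rightarrow\uparrow
$$

$q$ times. Its first copy sweeps cell rows $0,1$ to the right, sweeps rows $3,4$ to the left, and ends at $(0,6)$. We obtain distinct cells $\mathcal C_0,\dots,\mathcal C_L$, and all but the first lie in $[-1,2q+2]\times[0,6q]$. The steps $\omega_1,\dots,\omega_L$ are alternately vertical and horizontal.

Let $P_0\in\mathcal C_0$ have local coordinates $(2,3)$. For $1\le j<L$, move from $P_{j-1}$ in direction $\omega_j$ and stop at the second pixel past the wall. This pixel is $P_j\in\mathcal C_j$, and the segment from $P_{j-1}$ to $P_j$ is *lever $j$*. Lever $L$ starts at $P_{L-1}$ and runs in direction $\omega_L$ through the wall, the cell $\mathcal C_L$ and the next wall.

All local coordinates of each $P_j$ are $2$ or $3$. So the distance $s_j$ from $P_{j-1}$ to the wall crossed by step $j$ is $2$ or $3$. If $\omega_j=\omega_{j-2}$, then $s_j=3$. The blocks $(\rightarrow\uparrow\rightarrow\downarrow)^q$ alone give at least $q(2q-1)\ge q^2$ such indices $j<L$.

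For large $N$, take $q=\lfloor(N/\ell-3)/6\rfloor$, and index the rows and columns of the image consecutively from $2-k-\ell$. The image then contains all these cells and their walls. Let $\Gamma$ be the union of $W$ and the levers, and let $S$ index the rows of $D_k$ whose stencils lie in $\Gamma$.

**Lemma 3.1.** *Each stencil in $\Gamma$ lies in a wall line or in a lever. Moreover, there is an image $z$, zero on $W$ and outside $\Gamma$, with $z(P_0)=\|z\|_\infty=1$, such that $D_Sz$ has exactly one nonzero entry. This entry belongs to lever $L$ and has modulus*

$$
\zeta:=|z(P_{L-1})|\in\big(0,(2/3)^{q^2}\big].
$$

*Proof.* Within a cell, $\Gamma$ consists of at most one horizontal and one vertical arm. They lie on lines with local coordinate $2$ or $3$ and, when both are present, meet at their common end $P_j$. So on a line that is not a wall line, a maximal run of pixels of $\Gamma$ is a lever, a single pixel, or a wall crossing of at most $k-1$ pixels. A stencil has $k+1$ pixels, and the first claim follows.

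Put $z(P_0)=1$. On lever $j<L$, let $z$ be the polynomial of degree less than $k$ that vanishes on the wall and takes the value already assigned at $P_{j-1}$. At distance $d$ from the wall its modulus is proportional to $\pi(d)=d(d+1)\cdots(d+k-2)$. Hence $|z|\le|z(P_{j-1})|$ on the lever, and

$$
|z(P_j)|=\frac{\pi(2)}{\pi(s_j)}|z(P_{j-1})|,\qquad\frac{\pi(2)}{\pi(3)}=\frac2{k+1}\le\frac23 .
$$

Set $z=0$ at all remaining pixels. The only nonzero entry of $D_Sz$ comes from the stencil of lever $L$ that starts at $P_{L-1}$. $\square$

Let $T$ consist of the first $k$ wall indices of the image. Let $Qx\in\ker D_k$ interpolate $x$ on $T\times T$, and define

$$
a(x)=x(P_0)-(Qx)(P_0),\qquad
\Pi x=\begin{cases}Qx+a(x)z&\text{on }\Gamma,\\ x&\text{outside }\Gamma.\end{cases}
$$

Then $D_S\Pi x=a(x)D_Sz$. Since $P_0$ is at bounded distance from $T\times T$, we have $|a(x)|\le C\|x\|_\infty$.

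**Lemma 3.2.** *Every image satisfies $\|x-\Pi x\|_\infty\le Cn^{k+1}\|D_Sx\|_\infty$. If $D_Sx=0$, then $a(x)=0$.*

*Proof.* Put $\tau=\|D_Sx\|_\infty$ and $u=x-Qx$. Consider a sequence whose differences of order $k$ have modulus at most $\tau$. On an interval of bounded length, it is within $C\tau$ of its interpolating polynomial at any $k$ nodes. If the sequence fills a line of the image and has modulus at most $\tau'$ on $T$, then summing $k$ times bounds it everywhere by $CN^k(\tau+\tau')$.

Apply the latter bound to $u$ along the rows indexed by $T$, and then along every wall column. Repeat with rows and columns exchanged. This gives $|u|\le Cn^k\tau$ on $W$.

Let $w=u-a(x)z$, so that $w(P_0)=0$. On lever $j<L$, interpolate $w$ at $P_{j-1}$ and the $k-1$ wall pixels. The Lagrange polynomial of $P_{j-1}$ has modulus at most $1$ on the lever. Hence $|w|\le|w(P_{j-1})|+Cn^k\tau$ there. By induction and $L\le n$, we get $|w|\le Cn^{k+1}\tau$ on all these levers.

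Lever $L$ contains $2k-2\ge k$ wall pixels, so $|u|\le Cn^k\tau$ on it. There $w=u$, except at $P_{L-1}$, which is already covered. This proves the estimate. If $\tau=0$, then $0=u(P_{L-1})=a(x)z(P_{L-1})$, so $a(x)=0$. $\square$

### 3.2. The example

**Theorem 3.3.** *For each $k\ge2$ there is $\lambda_0(k)>0$ with the following property. Fix $0<p<1$ and $0<\lambda\le\lambda_0(k)$, and let $N$ be sufficiently large. Then there is $\bar c\in[1/8,7/8]^n$ such that, whenever*

$$
\|c-\bar c\|\le\varrho:=n^{-(k+3)/(1-p)},
$$

*every global minimizer $x$ of the model (1.2) has a row with*

$$
0<|d_i^Tx|\le\exp\Big(-\frac{n}{100(k+3)^2}\Big).
$$

*Proof.* Put $\tau_0=1/(10k+10)$ and $\lambda_0=4^{-k}\tau_0^2/8$.

We first build a reference image $\bar x\in[1/4,3/4]^n$. On $\Gamma$, let $\bar x=e/2+z/4$. Assign the other pixels one at a time. A pixel completes at most $2k+2$ stencils, and its coefficients in them are nonzero integers. Requiring modulus at least $\tau_0$ for each completed difference therefore excludes values of total length at most $(4k+4)\tau_0<1/2$. So we can achieve

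$$
|d_i^T\bar x|\ge\tau_0\quad(i\notin S),\qquad\|D_S\bar x\|_p^p\le\zeta^p,\qquad a(\bar x)=1/4 .
$$

Define

$$
\bar c=\bar x+\frac12\sum_{i\notin S}\Phi(d_i^T\bar x)d_i,\qquad F(x)=\|x-\bar c\|^2+\lambda\sum_{i\notin S}|d_i^Tx|^p .
$$

Then $\|\bar c-\bar x\|_\infty\le2^k\lambda/\tau_0\le1/8$ and $\nabla F(\bar x)=0$.

Next we locate the global minimizers. We use an inequality familiar from the proximal map of $|t|^p$:

$$
|t|^p\ge1+p(t-1)-(1-p)(t-1)^2=t\,\big(2-p-(1-p)t\big)\qquad\forall t\in\mathbb R .
$$

It is clear for $t\le0$. For $t>0$ it is the tangent inequality for the convex function $t^{p-1}$. Apply it to $t=d_i^Tx/d_i^T\bar x$ for $i\notin S$. Since $\|D_k\|^2\le2\cdot4^k$,

$$
F(x)-F(\bar x)\ge\big(1-\lambda\tau_0^{-2}\|D_k\|^2\big)\|x-\bar x\|^2\ge\tfrac34\|x-\bar x\|^2\qquad\forall x.
$$

Up to a constant,

$$
f(x)=F(x)-2\langle c-\bar c,x\rangle+\lambda\|D_Sx\|_p^p.\tag{3.1}
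$$

Let $x$ be a global minimizer and $\tau=\|D_Sx\|_\infty$. From $f(x)\le f(\bar x)$ and $2\varrho\|x-\bar x\|\le\frac14\|x-\bar x\|^2+4\varrho^2$, we obtain

$$
\tfrac12\|x-\bar x\|^2+\lambda\tau^p\le\lambda\zeta^p+4\varrho^2\le5\varrho^2
$$

for large $N$. Thus $\|x-\bar x\|\le4\varrho$ and, for large $N$, $\tau\le\varrho$ and $1/8\le a(x)\le1$. Lemma 3.2 now shows that $\tau>0$.

Finally, we compare $x$ with $\Pi x$. By Lemma 3.2, both are within $Cn^{k+1}\varrho=o(1)$ of $\bar x$ in the maximum norm. So the segment joining them lies in $[0,1]^n$, and all differences outside $S$ have modulus at least $\tau_0/2$ on it. There the first two terms of (3.1) have partial derivatives bounded by $C$. Consequently

$$
0\le f(\Pi x)-f(x)\le Cn^{k+2}\tau+\lambda\zeta^p-\lambda\tau^p .
$$

Since $\tau^{1-p}\le n^{-k-3}$, the first term on the right is at most $\lambda\tau^p/2$ for large $N$. Hence

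$$
0<\tau\le2^{1/p}\zeta\le2^{1/p}(2/3)^{q^2}.
$$

The claim follows from $q^2=(1+o(1))\,n/(36\ell^2)$ and $\log(3/2)/36>1/100$. $\square$

Together with Corollary 2.5(i), this shows that for $k\ge2$ and fixed $\lambda\le\lambda_0(k)$ the optimal lower bound in (1.2) is $\exp(-\Theta(n))$. The same order holds for scaled stationary points, local minimizers and global minimizers.

**Remark 3.1.** The ball of data contains images with $O(\log n)$ bits per pixel, so the small difference is not inherited from the data. If $\Omega$ is $\mathbb R^n$ or $\mathbb R^n_+$, the scaling $(x,c,\lambda)\mapsto(sx,sc,s^{2-p}\lambda)$ gives examples for every fixed $\lambda$, with data bounded independently of $n$.

**Remark 3.2.** For $k=2$, the set $\Gamma$ contains no $2\times2$ block. Appending the mixed second differences to $D_2$ therefore leaves $S$ unchanged. With smaller $\tau_0$ and $\lambda_0$, the same proof covers the entrywise penalty on the full discrete Hessian.

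## 4. The $\epsilon$ scaled stationary points for second order differences

A chain of levers converts a jump of order one into a difference smaller than $\epsilon$. Definition 2.1 then treats the jump as if it were zero and never tests its height. We use this to remove every test direction outside $\ker D_2$.

**Theorem 4.1.** *Let $D=D_2$. Let $u:[0,1]^2\to[0,1]$ be continuous, with samples $u^N$ on the uniform $N\times N$ grid. Let $\epsilon_N\in(0,1)$ satisfy $\log(1/\epsilon_N)=o(n)$. For large $N$ there are images $y^N\in[0,1]^n$ with*

$$
\|y^N-u^N\|=o(\sqrt n),\qquad V_{\epsilon_N}(y^N)=\ker D .
$$

*For any $\Theta$ and $\Omega$, every minimizer of $\Theta$ over $\Omega\cap(y^N+\ker D)$ is $\epsilon_N$ scaled stationary, with both left hand sides in (2.1) equal to zero.*

*Proof.* Take the least $q\ge1$ with $(2/3)^{q^2}\le\epsilon_N$, so that $q=o(N)$. We use the chain and the image $z$ of section 3.1 for this $q$ and $k=2$. Its *zone* is the pixel rectangle $[-5,10q+15]\times[0,30q+5]$. The only lever pixels outside the zone are $P_0=(2,-2)$ and $(2,-1)$. We call the row just below the zone, over the width of the zone, its *gap*.

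Divide the image into $J\times J$ square blocks of side $\lfloor N/J\rfloor$, where $J=\lfloor\sqrt{N/q}\rfloor$, leaving fewer than $J$ rows and columns over. Removing a margin of width $40q$ from a block leaves its *island* $B$. Let $u_B$ be the value of $u^N$ at one pixel of $B$.

Above each island, place two disjoint translates of the zone, within the columns of $B$ and with their pixels $P_0$ on the top row of $B$. Place their mirror images below $B$. Use the same positions in all blocks. Define $y=y^N$ to be $u_B$ on $B$, to be $\frac12+(u_B-\frac12)z$ on the levers attached to $B$, and to be $\frac12$ elsewhere.

Then $y\in[0,1]^n$. The islands have side $o(N)$ and cover all but $o(n)$ pixels. Uniform continuity of $u$ gives $\|y-u^N\|=o(\sqrt n)$.

Let $v\in V_{\epsilon_N}(y)$. It is affine on every horizontal or vertical segment where $y$ is constant. By Lemma 3.1 it is also affine on every lever. Subtract an element of $\ker D$ so that $v$ vanishes on a $2\times2$ block in the first two columns. We show that $v=0$.

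*Walls.* The image $y$ is constant on the first two columns, so $v$ vanishes there. It therefore vanishes on every row where $y\equiv\frac12$. These rows include the horizontal walls of all zones and the top two and bottom two rows of each block. Hence $v$ also vanishes on the vertical walls of the zones.

*Levers and islands.* Lever $L$ contains two wall pixels, so $v=0$ on it. Lever $j<L$ contains a wall pixel and $P_j$, so backward induction gives $v=0$ on all levers. On an island $v$ is bilinear, and the four pixels $P_0$ are the corners of a rectangle. Thus $v=0$ on the island.

*Cells.* If $y\equiv\frac12$ on a cell of a zone, then $v=0$ there by interpolation between opposite walls. This covers $\mathcal C_L$ and the cells off the chain.

Now let $1\le j<L$, and suppose $v=0$ on $\mathcal C_{j+1}$. Give a pixel of $\mathcal C_j$ the coordinates $(i,l)$, where $i$ and $l$ are its distances from the walls crossed by steps $j$ and $j+1$. Then $P_j=(2,s_{j+1})$. The lines $i=3$, $i=4$ and those with $l>s_{j+1}$ miss the levers and join opposite walls, so $v$ vanishes on them.

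Only the pixels $(1,l)$ with $l<s_{j+1}$ remain. We have $y=\frac12$ on the segment $i=1$, $-1\le l<s_{j+1}$. Its first two pixels lie in $\mathcal C_{j+1}$ and in the wall. So $v$ vanishes on this segment too.

*Other pixels.* A gap pixel off the first lever forms a vertical triple with two zone pixels, and $y=\frac12$ on this triple. Every pixel not yet treated is joined vertically, through pixels with $y=\frac12$, to the two outermost rows of a block. Thus $v=0$ everywhere, and $V_{\epsilon_N}(y)=\ker D$.

Finally, let $x$ minimize $\Theta$ over $\Omega\cap(y+\ker D)$. The KKT conditions give a complementary $\gamma\ge0$ with $\nabla\Theta(x)+A^T\gamma\perp\ker D$. Each $d_i$ is also orthogonal to $\ker D$, and $V_{\epsilon_N}(x)=\ker D$ because $Dx=Dy$. This proves the last assertion. $\square$

Let $P$ be the orthogonal projection on the four dimensional space $\ker D_2$.

**Corollary 4.2.** *Let $u$ and $\epsilon_N$ be as in Theorem 4.1. Consider (1.2) with $k=2$, any $\lambda>0$, and data $c^N$ satisfying $\|P(c^N-u^N)\|=o(\sqrt n)$. Then for large $N$ there are $\epsilon_N$ scaled stationary points $x^N$ with $\|x^N-u^N\|=o(\sqrt n)$.*

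*Proof.* The minimizer $x^N$ in Theorem 4.1 is the projection of $y^N+P(c^N-y^N)$ on a closed convex set containing $y^N$. Hence $\|x^N-y^N\|\le\|P(c^N-y^N)\|=o(\sqrt n)$. $\square$

**Example 4.1.** Take the blank image $c=e/2$ and $\Omega=[0,1]^n$. By (2.3), $c$ is the only scaled stationary point. Corollary 4.2 applies to $u(s,t)=(1+\cos2\pi s)/2$. For any $\epsilon_N=\exp(-o(n))$, it gives $\epsilon_N$ scaled stationary points with

$$
\|x^N-c\|^2/n\to1/8 .
$$

Small perturbations of the problem do not account for these points. If $\Theta$ is replaced by $\Theta-\langle h,\cdot\rangle$ and the feasible set still contains $c$, then (2.3) puts every scaled stationary point within $\|h\|/2$ of $c$. So the exponentially small tolerance in Corollary 2.5(ii) is necessary for $k=2$.

## 5. Worst-case complexity of the SQR algorithm

Section 4 concerns the certificate (2.1), and an algorithm may achieve more than it certifies. To test this, define

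$$
\chi(x)=\max\{-\langle g(x),v\rangle:\ x+v\in\Omega,\ \|v\|\le1,\ |Dv|\le|Dx|\},
$$

where the last inequality is componentwise. This combines the scaling of [1, 3] with the criticality measure of [5]. By Farkas' lemma, $\chi(x)=0$ exactly at scaled stationary points. In Example 4.1, the direction towards $c$ gives $\chi(x^N)\ge2\|x^N-c\|$ for large $N$.

We recall the SQR algorithm of [2] for (1.1). Let $\theta(t,\mu)=|t|$ for $|t|>\mu$ and $\theta(t,\mu)=t^2/(2\mu)+\mu/2$ otherwise. Let $\tilde f(x,\mu)$ be $f(x)$ with each $|d_i^Tx|$ replaced by $\theta(d_i^Tx,\mu)$. The parameters satisfy $0<\mu_0\le1$, $\beta_0\ge1$ and $0<\sigma<1<\eta$. At iteration $j$, the step $s^j$ minimizes

$$
\psi_j(s)=\langle\nabla_x\tilde f(x^j,\mu_j),s\rangle+\frac{\beta_j}2\|s\|^2+4\lambda p\mu_j^{p-2}\sum_{|d_i^Tx^j|\le2\mu_j^p}(d_i^Ts)^2
$$

subject to $x^j+s\in\Omega$ and $\|s\|_\infty\le\mu_j^p/\|D\|_\infty$.

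If the quadratic upper bound for $\Theta$ with constant $\beta_j$ fails at this step, the step is rejected and $\beta_j$ is multiplied by $\eta$. Otherwise the step is accepted, and $\mu_j$ is multiplied by $\sigma$ unless $\tilde f(\cdot,\mu_j)$ has decreased by more than $\mu_j^{2p}$.

By [2, Lemmas 3.1, 3.2 and 3.4], the values $\tilde f(x^j,\mu_j)$ are nonincreasing, $\beta_j\le\bar\beta:=\max\{\beta_0,\eta\hat\beta\}$, and accepted steps satisfy

$$
\tilde f(x^{j+1},\mu_j)-\tilde f(x^j,\mu_j)\le\psi_j(s^j).\tag{5.1}
$$

Since $\theta(t,\mu)\ge|t|$, we also have

$$
0\le\operatorname{sign}(t)\,\partial_t\theta^p(t,\mu)\le p|t|^{p-1}\qquad(t\ne0).\tag{5.2}
$$

**Theorem 5.1.** *Let $2/5<p<1$, and put*

$$
r=\min\{p,(5p-2)/2\},\qquad\Lambda=\max\{1,\|D\|_\infty\}+\bar\beta/2+17\lambda m .
$$

*For every problem (1.1) and $\xi\in(0,1]$, the SQR algorithm generates a point with $\chi\le\xi$ within*

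$$
O\big((1+f(x^0)+\lambda m)(\Lambda/\xi)^{2p/r}\big)
$$

*iterations. The implied constant depends only on $p,\mu_0,\sigma,\eta$.*

*Proof.* Suppose $\mu=\mu_j$ is reduced at iteration $j$, and let $v$ attain $\chi(x^j)$. Put $\tau=\mu^{2p-r}/\max\{1,\|D\|_\infty\}$. Then $\tau v$ is feasible for the subproblem, so (5.1) gives $\psi_j(\tau v)\ge-\mu^{2p}$. The rows in the last term of $\psi_j$ have $|d_i^Tv|\le2\mu^p$. Hence

$$
-\langle\nabla_x\tilde f(x^j,\mu),v\rangle\le\frac{\mu^{2p}}\tau+\tau\Big(\frac{\bar\beta}2+16\lambda m\mu^{3p-2}\Big)\le(\Lambda-\lambda m)\mu^r .
$$

Replacing $\nabla_x\tilde f$ by $g$ affects only rows with $|d_i^Tx^j|<\mu$. By (5.2), each changes the inner product by at most $\lambda\mu^p$. Thus $\chi(x^j)\le\Lambda\mu^r$.

Let $\hat\mu=\min\{\mu_0,(\xi/\Lambda)^{1/r}\}$. Up to the first reduction with $\mu_j\le\hat\mu$, we have $\mu_j\ge\sigma\hat\mu$. Since $0\le\tilde f\le f+\lambda m$, at most $(f(x^0)+\lambda m)(\sigma\hat\mu)^{-2p}$ accepted steps leave $\mu_j$ unchanged. The reductions and rejections number $O(1+\log(\Lambda/\xi))$. $\square$

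The restriction on $p$ cannot be removed.

**Theorem 5.2.** *Let $0<p\le2/5$, $0<\lambda\le p(1-\sigma^p)^2/128$ and $n\ge3$. Consider*

$$
\min\ \lambda\|x\|_p^p\qquad\text{s.t.}\quad2\le x_1\le4,\quad x_i=2x_{i+1}\ \ (1\le i<n).
$$

*Its only scaled stationary point has $x_1=2$. Start the SQR algorithm at the feasible point with $x_1=4$, with any $\mu_0,\beta_0,\eta$. Then*

$$
x_1^j\ge3\quad\text{and}\quad\chi(x^j)\ge\lambda p/8\qquad\text{for all }j\le2^{n-3}.
$$

*Proof.* The feasible points are $tw$, where $2\le t\le4$ and $w_i=2^{1-i}$. The derivative of $f(tw)$ in $t$ is positive, which gives the first claim. For $t\ge3$, the direction $-w/2$ shows that $\chi(tw)\ge\lambda p/8$.

All steps are accepted because $\Theta=0$. Write $s^j=h_jw$. By (5.2),

$$
0\le\partial_t\tilde f(tw,\mu)\le\frac{\lambda p}{1-2^{-p}}\le2\lambda .
$$

Suppose that $\mu_j^p\ge2^{2-n}$. Then $x_n^j\le2\mu_j^p$ and $x_1^j>\mu_j^p$, so some coordinate satisfies $\mu_j^p<x_i^j\le2\mu_j^p$. For this coordinate $w_i\ge\mu_j^p/4$. From $\psi_j(s^j)\le0$ we get

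$$
\Big(\frac12+\frac{\lambda p}4\mu_j^{3p-2}\Big)h_j^2\le2\lambda|h_j| .
$$

Since $2-3p\ge2p$, it follows that $|h_j|\le\min\{4\lambda,\,8\mu_j^{2p}/p\}$. The decrease of $\tilde f$ is therefore at most $16\lambda\mu_j^{2p}/p\le\mu_j^{2p}$, and $\mu_j$ is reduced.

Taking the geometric mean of the two bounds on $|h_j|$, all these iterations together move $x_1$ by at most

$$
\sqrt{32\lambda/p}\ \sum_{j\ge0}\sigma^{pj}\le\frac12 .
$$

In every later iteration, the bound on $\|s\|_\infty$ gives $|h_j|\le\mu_j^p<2^{2-n}$. So $2^{n-3}$ such iterations move $x_1$ by at most another $1/2$. $\square$

**Remark 5.1.** The delay in Theorem 5.2 is caused by the algorithm. Let $v$ attain $\chi(x)$, and take $\hat\beta>0$. No entry of $Dx$ crosses zero between $x$ and $x+v$, so concavity gives

$$
f(x+\tau v)\le f(x)-\tau\chi(x)+\hat\beta\tau^2/2\qquad(0\le\tau\le1).
$$

As in the affine scaling argument of [3], the steps $\tau=\min\{1,\chi(x)/\hat\beta\}$ reach $\chi\le\xi$ after $O(\xi^{-2})$ convex subproblems, for every $p\in(0,1)$.

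**Remark 5.2.** Theorem 5.2 imposes its geometric chain through equality constraints. We have not shown that the SQR algorithm stalls on the denoising model (1.2). Whether it can do so for $p\le2/5$ remains open.
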